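# Sharp Budget-Regret Thresholds for Bandits with Arbitrary Switching Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many uses of the stochastic $K$-armed bandit model, moving from arm $i$ to arm $j$ has a cost $c_{ij}$, and the total cost may not exceed a budget $S$. Simchi-Levi and Xu asked how the optimal regret depends on $S$ and on the cost matrix. They answered this for unit costs and for costs that depend only on the arm being left. For general symmetric costs their upper and lower bounds can differ by a power of the horizon $T$, and general asymmetric costs were not covered.

We settle the question for every fixed number of arms and every cost matrix. The optimal regret is $\Theta\big(T^{2^q/(2^{q+1}-1)}\big)$, with no logarithmic factors, exactly when $S_q\le S<S_{q+1}$. Here $S_q$ is the value of an explicit game, in which a walker traverses the arms $q$ times and an adversary decides during the last traversal where the walk must end. We also show that computing $S_q$ is PSPACE-complete, even for metrics with four nonzero distances. So the shortest Hamiltonian paths used in earlier bounds cannot efficiently determine the thresholds unless $\mathrm{PSPACE}=\mathrm{P}^{\mathrm{NP}}$. Our proofs treat each traversal as a pass over a stream of arms, building on ideas of Agarwal, Khanna and Patil.

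## 1 Introduction

A stochastic bandit algorithm plays one of $K$ arms in each of $T$ trials and is judged by its regret against the best arm. Standard algorithms change arms freely. In pricing, clinical trials and marketplace experiments, changes are rationed, and some are more disruptive than others. Simchi-Levi and Xu [15, 16] modeled this with a matrix $c$ of switching costs and a hard budget $S$. They asked for the optimal regret as a function of both.

Let $\alpha_q=2^q/(2^{q+1}-1)$, so that $\alpha_0=1$, $\alpha_1=2/3$, $\alpha_2=4/7$, and put $\alpha_\infty=1/2$. For unit costs and fixed $K$, they proved that the optimal regret is $\widetilde\Theta(T^{\alpha_q})$ with $q=\lfloor (S-1)/(K-1)\rfloor$. They also solved the case in which $c_{ij}$ depends only on $i$. For symmetric costs whose shortest Hamiltonian path has length $H$, they proved an upper bound with exponent $\alpha_{q'}$ and a lower bound with exponent $\alpha_{q''}$, where

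$$q'=\Big\lfloor \frac{S-\max_{i,j}c_{ij}}{H}\Big\rfloor,\qquad q''=\Big\lfloor \frac{S-\max_i\min_{j\ne i}c_{ij}}{H}\Big\rfloor. \tag{1}$$

When $q'\neq q''$ the gap is polynomial in $T$. These bounds do not even determine which budgets allow sublinear regret.

Our main result closes this gap and covers all cost matrices, including asymmetric ones and those with forbidden moves. Consider a walker who *sweeps* through all the arms $q$ times. During the last sweep, an adversary may declare any newly reached arm to be the *champion*, replacing the previous one. The walker sees these decisions, may re-plan after each of them, and must finish at the champion. Let $S_q$ be the least cost that the walker can guarantee.

*For every fixed $K$ and every cost matrix, the optimal regret is $\Theta(T^{\alpha_q})$ throughout the range $S_q\le S<S_{q+1}$. The constants depend only on $K$.*

The absence of logarithmic factors improves on [16] even for unit costs. The characterization also has the following consequences.

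- Both bounds in (1) are loose on one metric with six arms.
- A seller with $K$ prices, unlimited markdowns and $S$ markups has optimal regret $\Theta(T^{\alpha_q})$ with $q=\lfloor SK/(K-1)\rfloor$.
- Deciding whether a budget allows sublinear regret is PSPACE-complete.

Our lower bound uses the central idea of the multi-pass streaming lower bound of Agarwal, Khanna and Patil [1]. They arrange instances in layers of increasing gaps. The threat of a better arm ahead forces the algorithm to hurry through each pass, and hurrying leaves the finer layers nearly uniformly distributed. We apply this to sweeps, and use the finest layer to encode an adaptive adversary. That layer gives every arm a small random rank. The ranks are still nearly uniform when the last sweep begins. So, with probability independent of $T$, they answer the algorithm exactly as the optimal adversary would, although they were fixed in advance.

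Our algorithm also follows [1]. It caps the plays of each arm in a sweep, raises the cap from sweep to sweep, and carries forward one number that estimates the best mean. It judges arms against this number, so it can take them in whatever order the game dictates.

**Related Work.** The exponents $\alpha_q$ and the square-root recursion behind them come from batched bandits [14, 9]. That $O(\log\log T)$ switches give nearly optimal regret for fixed $K$ goes back to [3]. Cutting a run at the times when it has covered all arms is due to Simchi-Levi and Xu [15, 16]. He, Ye and Zhang [10] sharpened the streaming bounds of [1]. Like them, we use likelihood ratios in place of entropy, and we avoid a $\log T$ factor by controlling errors in expectation.

Switching budgets and switching costs with adversarial rewards are studied in [2, 5, 12, 8], where the rates are different. Pricing with monotone price sequences is studied in [4, 11] for unimodal revenue functions on a continuum. Other traversal games are known to be PSPACE-complete [6, 7]. Our reduction uses an undirected form of the cycle gadget of Noon and Bean [13].

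**Organization.** Section 2 defines the model and the game. Section 3 proves the lower bound and Section 4 the upper bound. Section 5 studies the thresholds, and Section 6 concludes.

## 2 Problem Setting

There are $K\ge2$ arms and a known horizon $T\ge K$. Arm $i$ gives i.i.d. $1$-sub-Gaussian rewards with unknown mean $\mu_i$, and any two means differ by at most $1$. A possibly randomized algorithm plays arm $a_t$ in trial $t$ and observes its reward. Its regret is $\mathbb E\sum_{t\le T}(\mu^*-\mu_{a_t})$, where $\mu^*=\max_i\mu_i$.

The costs $c_{ij}\in[0,\infty]$, with $c_{ii}=0$, and the budget $S\in[0,\infty)$ are known. An algorithm is *$S$-budget* if $\sum_{t<T}c_{a_ta_{t+1}}\le S$ almost surely on every instance. The optimal regret $R^*(c,S,T)$ is the infimum of the worst-case regret over such algorithms. This is the model of [16]. Let $d(i,j)$ be the cost of a cheapest path from $i$ to $j$.

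**Definition 1 ($q$-sweep game).** A *sweep* is an ordering of all the arms. The walker performs $q\ge1$ sweeps, naming one arm at a time and paying $d(i,j)$ to move from $i$ to $j$. It chooses its first arm freely. Each later sweep starts with the arm that ended the previous one.

The first arm of the last sweep is the initial *champion*. Whenever the walker names another arm of that sweep, the adversary decides whether to *crown* it, making it the new champion. After the last sweep the walker moves to the champion. We write $S_q$ for the least total cost that the walker can guarantee, and set $S_0=0$.

Suppose the walker is at $v$ in the last sweep, with unvisited set $U$ and champion $h$. The remaining cost satisfies $V(v,\emptyset,h)=d(v,h)$ and

$$V(v,U,h)=\min_{u\in U}\Big[d(v,u)+\max\big\{V(u,U\setminus u,u),\,V(u,U\setminus u,h)\big\}\Big].\tag{2}$$

Put $V(v)=V(v,[K]\setminus v,v)$. Let $H(v,w)$ be the least cost of a sweep from $v$ to $w$, with $H(v,v)=\infty$. Then

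$$S_q=\min_{v_0,\dots,v_{q-1}}\Big[\sum_{\ell=1}^{q-1}H(v_{\ell-1},v_\ell)+V(v_{q-1})\Big].\tag{3}$$

So $S_q$ is nondecreasing in $q$. Both $S_q$ and an optimal strategy can be computed with $2^K\mathrm{poly}(K,q)$ arithmetic operations.

**Notation.** We write $q(c,S)=\sup\{q:S_q\le S\}$, which may be infinite. The symbol $\log$ has base $2$, and $y_+=\max\{y,0\}$. The probabilistic facts we use are collected in Appendix A.

## 3 A Regret Lower Bound for Arbitrary Switching Costs

**Theorem 1.** *Let $q\ge 0$ be an integer with $S<S_{q+1}$. Every $S$-budget algorithm has regret at least*

$$2^{-15}(K+1)^{-2K-2}\,T^{\alpha_q}$$

*on some instance with Bernoulli rewards. The bound with $q=\infty$ holds for every $S$.*

The constant does not depend on $q$, so the theorem also applies when the budget grows with $T$. Proposition 5.3 shows that a constant valid for all cost matrices must be exponentially small in $K$.

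### 3.1 Proof of Theorem 1

Fix an $S$-budget algorithm, and let $R$ be its worst-case regret over Bernoulli instances. We show that if $R$ is small, the algorithm completes $q+1$ sweeps by time $T/2$. With noticeable probability it then cannot afford to return to the best arm.

The first lemma says that an algorithm with low regret cannot neglect any arm for long. It is proved in Section 3.2.

**Lemma 3.1.** *Let $m\ge1$ be real, let $n\in(m,T]$ be an integer, and consider a Bernoulli instance with all means in $[\frac12,\frac12+\frac1{12\sqrt m}]$. For every arm $i$,*

$$\Pr(i\text{ is played at most }m\text{ times in the first }n\text{ trials})\le\sqrt{\frac{15R\sqrt m}{n-m}}.$$

When all means are $1/2$, one of arms $1$ and $2$ is played at most $T/2$ times with probability at least $1/2$. Taking $m=T/2$ and $n=T$ gives

$$R\ge\sqrt T/85.\tag{4}$$

This proves the case $q=\infty$. From now on $q$ is finite.

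**Deadlines.** Set $t_0=1$ and

$$t_\ell=4^{q+1-\ell}\,r\sqrt{t_{\ell-1}}\qquad(1\le\ell\le q+1),$$

where $r>0$ is chosen so that $t_{q+1}=T/2$. Unrolling gives

$$T/2=\prod_{j=0}^q(4^jr)^{2^{-j}}\le16\,r^{1/\alpha_q},$$

so $r\ge T^{\alpha_q}/32$.

If $r^2<2T$, then (4) gives $R\ge r/121$ and we are done. So assume $r^2\ge2T$. The ratios $g_\ell=t_\ell/t_{\ell-1}$ satisfy $g_{q+1}=2r^2/T\ge4$ and $g_\ell=16g_{\ell+1}^2$. Hence $t_\ell\ge4t_{\ell-1}$ for all $\ell$.

> **Distribution $\mathcal D$.** Let $p=(K+1)^{-K}$ and $\delta=p/(12\sqrt{t_q})$.
>
> - Draw ranks $Z_1,\dots,Z_K$ independently and uniformly from $\{0,1,\dots,K\}$.
> - Give arm $i$ Bernoulli rewards with mean $\frac12+\delta Z_i/K$.

This is the finest layer. The coarser layers are the alternative instances in the proof of Lemma 3.1. In the rest of this proof the instance is drawn from $\mathcal D$.

**Every sweep is hurried.** Let $\tau_0=1$. Let $\tau_\ell$ be the first trial $t$ for which $a_{\tau_{\ell-1}},\dots,a_t$ includes every arm, or $\infty$ if there is none. Let $\mathcal E$ be the event that $\tau_\ell\le t_\ell$ for all $\ell\le q+1$.

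Suppose $\tau_{\ell-1}\le t_{\ell-1}$ and $\tau_\ell>t_\ell$. Then some arm is played at most $t_{\ell-1}$ times in the first $\lfloor t_\ell\rfloor$ trials. We have $\lfloor t_\ell\rfloor-t_{\ell-1}\ge t_\ell/2$ and $\delta\le1/(12\sqrt{t_{\ell-1}})$. Applying Lemma 3.1 for each value of the ranks and taking a union bound gives

$$\Pr(\neg\mathcal E)\le K\sum_{\ell=1}^{q+1}\sqrt{\frac{30R}{4^{q+1-\ell}r}}\le12K\sqrt{R/r}.\tag{5}$$

**The ranks remain nearly uniform.** Let $\theta=\min\{\tau_q,\lfloor t_q\rfloor\}$. List the arms as $u_1,\dots,u_K$ in the order of their first plays from trial $\theta$ onward. Arms with no such play come last, in increasing order. The next lemma is proved in Section 3.3.

**Lemma 3.2.** *For each $k$, let $f_k\in\{0,\dots,K\}$ be a function of the sequence of arms played up to and including the first play of $u_k$ from trial $\theta$ onward (of the whole sequence, if there is no such play). Then*

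$$\Pr(Z_{u_k}=f_k\text{ for all }k)\ge7p/8.$$

**The ranks imitate the adversary.** Let $U_k=[K]\setminus\{u_1,\dots,u_k\}$. Set $h_1=u_1$ and $f_1=1$. For $k\ge2$, set

$$(h_k,f_k)=\begin{cases}(u_k,\,k)&\text{if }V(u_k,U_k,u_k)\ge V(u_k,U_k,h_{k-1}),\\ (h_{k-1},\,0)&\text{otherwise.}\end{cases}$$

By (2),

$$d(u_{k-1},u_k)+V(u_k,U_k,h_k)\ge V(u_{k-1},U_{k-1},h_{k-1}).$$

Chaining these inequalities gives

$$\sum_{k=2}^Kd(u_{k-1},u_k)+d(u_K,h_K)\ge V(u_1).\tag{6}$$

Let $\mathcal F$ be the event of Lemma 3.2 for these $f_k$. On $\mathcal F$, arm $h_K$ has strictly the largest rank, so its mean exceeds every other by at least $\delta/K$.

Suppose that $\mathcal E$ and $\mathcal F$ both occur, and write $v_\ell=a_{\tau_\ell}$. Then $\theta=\tau_q$, $u_1=v_q$ and $u_K=v_{q+1}$. Between trials $\tau_{\ell-1}$ and $\tau_\ell$, the first plays of the arms form a sweep from $v_{\ell-1}$ to $v_\ell$. So the algorithm pays at least $H(v_{\ell-1},v_\ell)$ in that interval. If it played $h_K$ in any trial $t\ge\tau_{q+1}$, then by (6) and (3) its total cost would be at least

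$$\sum_{\ell=1}^qH(v_{\ell-1},v_\ell)+V(v_q)\ge S_{q+1}>S.$$

Hence it almost surely misses the best arm in at least $T/2$ trials, and loses at least

$$\frac T2\cdot\frac\delta K=\frac{pr}{12K}.$$

Together with (5) and Lemma 3.2, this gives

$$R\ge\Big(\frac{7p}8-12K\sqrt{R/r}\Big)\frac{pr}{12K}.$$

If $12K\sqrt{R/r}\ge3p/8$, then $R\ge p^2r/(1024K^2)$. Otherwise the display gives $R\ge p^2r/(24K)$. Since $r\ge T^{\alpha_q}/32$, the theorem follows in both cases. ∎

### 3.2 Proof of Lemma 3.1

Let $\Delta=1/(12\sqrt m)$, and let $\mathcal A$ be the event in the lemma. Write $P$ for the law under the given instance, and $P'$ for the law when $\mu_i$ is raised to $\mu_i'=\mu_i+2\Delta\le3/4$. Under $P'$, arm $i$ beats every other arm by at least $\Delta$. Therefore

$$P'(\mathcal A)\le \frac{R}{(n-m)\Delta}.$$

Write each arm's rewards on a tape in advance. The event $\mathcal A$ is determined by the algorithm's random bits, the other arms' tapes, and the first $\lfloor m\rfloor$ entries of tape $i$. The likelihood ratio $\Lambda=dP/dP'$ of these variables satisfies

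$$\mathbb E_{P'}\Lambda^2=\Big(1+\frac{4\Delta^2}{\mu_i'(1-\mu_i')}\Big)^{\lfloor m\rfloor}\le e^{64m\Delta^2/3}=e^{4/27}<\frac54.$$

By Cauchy–Schwarz, $P(\mathcal A)^2\le\frac54P'(\mathcal A)\le15R\sqrt m/(n-m)$. ∎

### 3.3 Proof of Lemma 3.2

Let $P$ be the joint law of the ranks, the algorithm's random bits and the history. Define $Q$ in the same way, except that rewards in trials $t<\theta$ are fair coin flips. This is well defined because $a_1,\dots,a_t$ determine whether $t<\theta$.

At most $t_q$ rewards are changed, and each contributes at most $4\delta^2$ to $\mathrm{KL}(P\|Q)$. By Fact A.1, the total variation distance between $P$ and $Q$ is at most $\delta\sqrt{2t_q}\le p/8$.

It remains to show that the event has probability $p$ under $Q$. Generate the reward in each trial by comparing its mean with an independent uniform variable. Fix these variables and the algorithm's random bits. Then $(u_1,f_1)$ does not depend on the ranks, and $(u_k,f_k)$ is a function of $Z_{u_1},\dots,Z_{u_{k-1}}$. Solving the equations $Z_{u_k}=f_k$ in order shows that exactly one of the $(K+1)^K$ rank vectors satisfies all of them. ∎

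## 4 A Multi-Sweep Algorithm for Arbitrary Switching Costs

**Theorem 2.** *Let $q=q(c,S)$. There is an $S$-budget algorithm whose regret on every instance is at most*

$$C\,(K\log K)^{1-\alpha_q}\,T^{\alpha_q}+K^2\log\log T,$$

*where $C$ is an absolute constant.*

Theorems 1 and 2 together give the characterization

$$R^*(c,S,T)=\Theta\big(T^{\alpha_{q(c,S)}}\big)\quad\text{for all }c,\ S\text{ and }T\ge K,\tag{7}$$

with constants that depend only on $K$.

### 4.1 Algorithm

The algorithm follows an optimal strategy of the walker, and lets the empirical means make the adversary's decisions. It leaves an arm once the arm's cumulative shortfall against the previous sweep's benchmark reaches a fixed allowance.

Let $L=\ln(2K)$ and $x=T/(KL)$. If $q=0$ or $x<4$, we play a single arm throughout, which has regret at most $T\le2KLx^{\alpha_q}$. Otherwise set

$$B=\min\{q,\lfloor\log\log x\rfloor\},\qquad r=x^{\alpha_B},\qquad \varepsilon_0=1,$$

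and, for $1\le\ell\le B$,

$$\varepsilon_\ell=\sqrt{\frac{\varepsilon_{\ell-1}}{2^{\ell-B}r}},\qquad n_\ell=\big\lceil L/\varepsilon_\ell^2\big\rceil.$$

> **Algorithm 1.** Set $\beta_0=-\infty$. Follow an optimal strategy for the $B$-sweep game. Make each move along a cheapest simple path, playing each intermediate arm once and ignoring its reward.
>
> 1. For each arm $i$ of sweep $\ell$, including the first, collect fresh rewards. Let $\hat\mu_{i,s}$ be the mean of the first $s$ of them. Stop at the first $s\ge1$ for which
> $$s=n_\ell\qquad\text{or}\qquad s(\beta_{\ell-1}-\hat\mu_{i,s})\ge n_\ell\varepsilon_{\ell-1}.$$
> Call the final empirical mean $m_i$.
> 2. In sweep $B$, tell the strategy that $i$ is crowned if $m_i$ exceeds the final mean of every earlier arm of that sweep.
> 3. At the end of sweep $\ell$, set $\beta_\ell=\max_im_i$.
> 4. After sweep $B$, move to the champion and stay there.

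The algorithm halts whenever the horizon is reached. Its moves form a prefix of a play of the game, so its cost is always at most $S_B\le S$.

### 4.2 Analysis

**The parameters.** If $B<q$, then $\alpha_B-\frac12\le2^{-B-1}<1/\log x$. Hence $r\le2x^{\alpha_q}$ in all cases.

We have $2^{1-B}r\ge2\sqrt x/\log x\ge1$, so $\varepsilon_1\le\varepsilon_0$. By induction, $\varepsilon_\ell\le\varepsilon_{\ell-1}$ for all $\ell$. It follows that $1\le n_\ell\varepsilon_{\ell-1}\le2L\cdot2^{\ell-B}r$. Unrolling the recursion gives

$$\varepsilon_B=\prod_{j=0}^{B-1}(2^{-j}r)^{-2^{-j-1}}\le2r^{-1+2^{-B}}.$$

Since $x=r^{2-2^{-B}}$, we obtain

$$\sum_{\ell=1}^Bn_\ell\varepsilon_{\ell-1}\le4Lr\qquad\text{and}\qquad T\varepsilon_B\le2KLr.\tag{8}$$

For the analysis, let the algorithm finish all its sweeps and then play the champion $T$ times. This can only increase the regret. Give each arm a fresh reward tape in each sweep. By Lemma A.2 there are random variables $W_\ell$, with $\mathbb EW_\ell^4$ at most an absolute constant, such that in sweep $\ell$

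$$|\hat\mu_{i,s}-\mu_i|\le W_\ell\,\varepsilon_\ell\,(n_\ell/s)^{3/4}\qquad\text{for all }i\text{ and all }s\le n_\ell.\tag{9}$$

**The benchmark.** A benchmark that is too high may cut short the visit to the best arm. The next lemma shows that such errors contract from one sweep to the next. Let $i^*$ be a best arm, and let $h$ be the first arm of sweep $\ell$ with $m_h=\beta_\ell$. Define $Y_0=0$ and

$$Y_\ell=\max\{|m_{i^*}-\mu^*|,\ |m_h-\mu_h|\}/\varepsilon_\ell.$$

**Lemma 4.1.** *For $\ell\ge1$ we have $|\beta_\ell-\mu^*|\le\varepsilon_\ell Y_\ell$ and $\mu^*-\mu_h\le2\varepsilon_\ell Y_\ell$. Moreover, $\mathbb EY_\ell$ is at most an absolute constant.*

*Proof.* The first two claims follow from

$$\mu^*-\varepsilon_\ell Y_\ell\le m_{i^*}\le m_h=\beta_\ell\le\mu_h+\varepsilon_\ell Y_\ell.$$

Let $i\in\{i^*,h\}$, and suppose its visit lasts $s$ plays. The stopping rule gives

$$n_\ell/s\le1+(\beta_{\ell-1}-m_i)_+/\varepsilon_{\ell-1}.$$

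We have $m_i\ge\mu^*-\varepsilon_\ell Y_\ell$. We also have $\beta_{\ell-1}\le\mu^*+\varepsilon_{\ell-1}Y_{\ell-1}$, including when $\ell=1$. Therefore $n_\ell/s\le1+Y_{\ell-1}+Y_\ell$.

By (9) and Young's inequality $wy^{3/4}\le y/3+3w^4$,

$$Y_\ell\le W_\ell(1+Y_{\ell-1}+Y_\ell)^{3/4}\le\tfrac13(1+Y_{\ell-1}+Y_\ell)+3W_\ell^4.$$

Thus $Y_\ell\le\frac12(1+Y_{\ell-1})+\frac92W_\ell^4$. By induction, $\mathbb EY_\ell\le1+9\max_j\mathbb EW_j^4$. ∎

*Proof of Theorem 2.* A visit in sweep $1$ has regret at most $n_1=n_1\varepsilon_0$. Now consider a visit to arm $i$ in sweep $\ell\ge2$ that lasts $s+1$ plays. The last play contributes at most $1$. If $s\ge1$, the stopping rule did not fire at $s$, so

$$\begin{aligned}s(\mu^*-\mu_i)&=s(\mu^*-\beta_{\ell-1})+s(\beta_{\ell-1}-\hat\mu_{i,s})+s(\hat\mu_{i,s}-\mu_i)\\&\le n_\ell\varepsilon_{\ell-1}\,(Y_{\ell-1}+1+W_\ell).\end{aligned}$$

By Lemma 4.1, every visit in sweep $\ell$ therefore has expected regret $O(n_\ell\varepsilon_{\ell-1})$, and the final champion contributes $O(T\varepsilon_B)$. By (8), these terms sum to

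$$O(KLr)=O\big((KL)^{1-\alpha_q}T^{\alpha_q}\big).$$

Finally, there are at most $BK$ moves, each with fewer than $K$ intermediate arms. They add at most $K^2\log\log T$. ∎

## 5 Structure and Complexity of the Thresholds

By (7), the regret is determined by the numbers $S_q$. They have simple forms for some matrices, but are hard to compute in general.

**Theorem 3.** *For each fixed $q\ge1$, deciding whether $S_q\le S$ for given rational $c$ and $S$ is PSPACE-complete. This holds even for symmetric costs with off-diagonal entries in $\{4,6,7,8\}$.*

For $q=1$, this is the problem of deciding whether sublinear regret is possible.

### 5.1 Explicit Thresholds

**Proposition 5.1.**

1. *Put arms $1,\dots,4$ on a square with sides $2$ and diagonals $4$. Put arms $5$ and $6$ at distance $2$ from each other and $3$ from the rest. Then $S_q=11q+3$ for $q\ge1$.*
2. *If $c_{ij}=1$ for $j>i$ and $c_{ij}=0$ otherwise, then $S_q=\lceil q(K-1)/K\rceil$.*
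3. *Suppose all distances are finite and some distance is positive. Let $\lambda$ be the least mean weight of a cycle under the weights $H(v,w)$. Then $\lambda>0$ and $\lambda(q-K)\le S_q\le\lambda(q+2K)$. Hence, for fixed $c$, the optimal regret is $O(\sqrt T)$ if and only if $S\ge\lambda\log\log T-O(1)$.*

In the first example, the bounds (1) place the threshold between $11q+2$ and $11q+4$, so neither is tight. The second example is pricing with a limited number of markups.

*Proof.* (1) Every sweep costs at least $11$ and every closed tour at least $14$. An adversary who crowns nothing therefore forces cost $11(q-1)+14$. The walker can go back and forth along $1,2,\dots,6$, end its last sweep at $6$, and reach the champion for at most $3$.

(2) The walker can repeat the order $K,K-1,\dots,1$. After $q(K-1)$ moves it has paid $\lfloor q(K-1)/K\rfloor$. The final move costs at most $1$. It is free when $K$ divides $q(K-1)$, because the walker is then at $K$.

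Conversely, the adversary can make $K$ the final champion. The walk then has at least $q(K-1)$ moves between distinct arms, and the last of them is an increase. No $K$ consecutive moves are all decreases, so there are at least $q(K-1)/K$ increases.

(3) A walk $v_0,\dots,v_{q-1}$ splits into cycles and at most $K-1$ further arcs. By (3), this gives the lower bound.

For any $i$ and $j$, two consecutive sweeps visit $i$ and later $j$. Averaging over an optimal cycle gives $\max_{i,j}d(i,j)\le2\lambda$. So $\lambda>0$ and $V(v)\le2K\lambda$. Following that cycle for $q-1$ arcs from its best starting point costs at most $\lambda(q-1)$, which gives the upper bound.

Thus $q(c,S)=S/\lambda+O(K)$. The last claim follows from (7), since $T^{\alpha_q-1/2}$ is bounded exactly when $2^q=\Omega(\log T)$. ∎

### 5.2 Proof of Theorem 3

Depth-first evaluation of (2) and (3) uses polynomial space. For hardness we reduce from the truth of a quantified formula $\Phi=Q_1x_1\cdots Q_nx_n\,\varphi$, where $n\ge1$ and $\varphi$ is a conjunction of nonempty clauses. This problem is PSPACE-complete [17].

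**A directed graph.** The nodes are as follows, where $i\in[n]$ and $b\in\{0,1\}$:

- *plain* nodes $e_{i,b}$ and $z_1,\dots,z_4$;
- junctions $g_1,\dots,g_{n+1}$ and $g_1',\dots,g_n'$;
- literal nodes $(i,b)$ and tail nodes $[i,b]$;
- a clause node $(i,b,C)$ whenever $x_i=b$ satisfies the clause $C$.

The arcs are:

- $e_{i,0}\to e_{i,1}\to g_i\to(i,b)$;
- from $(i,b)$, and from each $(i,b,C)$, to every other node $(i,b,C')$ and to $g_i'$;
- $g_i'\to e_{i+1,0}$ for $i<n$, and $g_n'\to z_1\to z_2\to z_3\to z_4\to g_{n+1}$;
- from $g_{n+1}$, and from each tail node, to every other tail node.

Partition the nodes into *groups*. Each pair $\{(i,b),[i,b]\}$ is a group, the nodes of each clause form a group, and every other node is a group by itself. Let $N$ be the number of groups. No arc lies inside a group.

A *route* is a directed path from $e_{1,0}$ that meets each group exactly once. A route uses exactly one literal node $(i,x_i)$ for each $i$, in increasing order of $i$. It meets every clause group, so the assignment $x$ satisfies $\varphi$. It ends with the nodes $[i,1-x_i]$ in some order.

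Conversely, every satisfying assignment gives a route, with the tail nodes in any desired order. This route can be built one variable at a time, by visiting each clause when it is first satisfied.

**Arms and costs.** Each plain node $m$ becomes one *plain arm*, also written $m^-$ and $m^+$. Every other group $\{m_1,\dots,m_k\}$ becomes a *ring* of $3k$ arms, in the cyclic order

$$m_1^-,\,m_1^+,\,m_1^\circ,\ \dots,\ m_k^-,\,m_k^+,\,m_k^\circ.$$

We call the arms of a group a *block*. There are three special kinds of unordered pairs.

- A *ring edge* joins two neighbors on a ring.
- A *link* is a pair $\{m^+,m'^-\}$ for an arc $m\to m'$.
- A *return pair* is a pair $\{[i,b]^+,y\}$. The arm $y$ is arbitrary, except that if $y=e_{j,a}$ with $x_j$ universal, we require $(i,b)=(j,1-a)$.

Ring edges cost $4$, links cost $6$, the remaining return pairs cost $7$, and all other pairs cost $8$. These costs satisfy the triangle inequality, so $d=c$. Each plain arm has at most two links, and $e_{1,0}$ has only one.

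A route gives a sweep: for each node $m$, enter its block at $m^-$ and go the long way round to $m^+$. With $K$ the number of arms, this sweep costs

$$H_0=4(K-1)+2(N-1),$$

and no sweep costs less. We show that $\Phi$ is true if and only if $S_1\le H_0+7$.

**Suppose $\Phi$ is true.** The walker builds a route. It sets a universal variable $x_j$ to $1$ exactly when $e_{j,1}$ is crowned. It sets the existential variables by a winning strategy for $\Phi$.

If, on reaching the tail, the champion is $e_{j,a}$ with $x_j$ universal, then $x_j=a$, and the walker visits $[j,1-a]$ last. Any other champion, including one crowned in the tail, is within cost $7$ of every arm $[i,b]^+$. So the total cost is at most $H_0+7$.

**Suppose the walker has a strategy that guarantees $H_0+7=4K+2N+1$.** Fix this strategy. Consider any play whose final champion is plain and is not the last arm of the sweep. The play has $K$ moves, and at least $N$ of them cross between blocks. Every move other than a ring edge costs at least $6$. The budget therefore forces the following.

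(†) *Each block is visited in one stretch, along ring edges. All crossing moves, including the final move, are links, except for at most one, which is a return pair.*

**Claim 5.2.** *Suppose a plain arm $w$ becomes champion while at least four other plain arms are unvisited, and no later arm is crowned. Suppose also that $w$ is not the first arm, or that $w=e_{1,0}$. Then every crossing move of the sweep is a link, and the final move is a return pair.*

*Proof.* Suppose the sweep's move into $w$ or out of $w$ is not a link. Just after that move, at least three plain arms are unvisited. Let the adversary instead continue by crowning the next plain arm $w'$ to be visited, and nothing after it.

At least two arms follow $w'$. So its predecessor, its successor and the last arm of the sweep are distinct. The one exception in (†) has already been used, so all three are linked to $w'$. This is impossible.

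Hence the sweep's moves at $w$ are links, and they use up all the links of $w$. The last arm is not next to $w$ in the sweep, so the final move is not a link. The claim now follows from (†). ∎

The walker must start at $e_{1,0}$. If it does not, let the adversary crown only the first plain arm after the starting arm. There are at least six plain arms, so Claim 5.2 applies. Since $e_{1,0}$ has only one link, it must come last. The final move then joins two plain arms and is not a return pair, a contradiction.

Whenever Claim 5.2 applies, the sweep therefore follows a route. Indeed, a traversal of a ring that starts at $m^-$ ends at a ring neighbor of $m^-$. This neighbor is $m^+$ or an arm with no links. The links leading on from $m^+$ correspond to the arcs out of $m$.

We now extract a winning strategy for $\Phi$. Let the adversary crown every $e_{j,0}$. Let it crown $e_{j,1}$ exactly when $x_j$ is universal and the universal player, given $x_1,\dots,x_{j-1}$, chooses $1$. It crowns nothing else. We read the existential choices from the literal nodes that the walker enters.

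From one crowning until the next, the walker moves as it would if no further arm were crowned. By induction it follows a route, so $z_1,\dots,z_4$ are unvisited at each crowning and Claim 5.2 keeps applying.

Suppose the universal player chooses $x_j=a$. Consider the play in which $e_{j,a}$ remains champion to the end. It agrees with the actual play through the block of $g_j'$. By Claim 5.2 its route ends at $[j,1-a]$, so that route uses $(j,a)$. Hence the actual route respects every universal choice. It also satisfies $\varphi$, so $\Phi$ is true.

**More sweeps.** We always have $S_q\ge(q-1)H_0+S_1$. If $\Phi$ is true, the walker can spend its first $q-1$ sweeps going back and forth along a route, ending at $e_{1,0}$. Thus $\Phi$ is true if and only if $S_q\le qH_0+7$. ∎

### 5.3 Dependence on the Number of Arms

**Proposition 5.3.** *For every $n$ there are symmetric costs on $K=O(n)$ arms and a budget $S<S_1$ such that $R^*(c,S,T)\le2^{-n}T+O(KT^{2/3})$.*

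*Proof.* Apply the reduction, with $S=H_0+7$, to

$$\exists x_1\forall y_1\exists w_1\cdots\exists x_n\forall y_n\exists w_n\ \Big(\bigvee_iw_i\Big)\wedge\bigwedge_i\big[(\neg w_i\vee x_i\vee y_i)\wedge(\neg w_i\vee\neg x_i\vee\neg y_i)\big].$$

The universal player wins by choosing $y_i=x_i$, so $S<S_1$.

The algorithm builds a route and plays each arm $\lceil T^{2/3}\rceil$ times. It draws $x$ uniformly at random. It sets $y_i=1$ exactly when the second plain arm of that variable has a larger empirical mean than the first, and it sets $w_i=x_i\oplus y_i$. The vector $y$ depends only on the reward tapes, so $\Pr(x=y)=2^{-n}$.

If $x=y$, the algorithm stops moving at $z_1$, still within budget. Otherwise all clauses are satisfied. It then finishes as in the first half of the reduction, with the earliest empirically best arm as champion. Exploration and estimation error contribute $O(KT^{2/3})$ to the regret. ∎

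## 6 Discussion and Conclusion

For a fixed number of arms, we have determined the optimal regret under every switching cost matrix and every budget, up to constant factors. The only exponents that occur are the $\alpha_q$ of multi-pass streaming. The cost matrix decides where the transitions fall, and it does so through the sweep game.

Two questions remain. First, our bounds do not give the sharp dependence on $K$ for an individual matrix, as [16] does for unit costs. Proposition 5.3 suggests that this depends on how rarely a randomized walker can lose the game. Second, Theorem 3 concerns exact thresholds. It would be useful to know how well they can be approximated in polynomial time.

## A Probabilistic Preliminaries

**Fact A.1.** *The following are standard. Divergences are in nats.*

1. *The divergence between two laws of a sequence is the sum of the expected conditional divergences of its entries.*
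2. *$\mathrm{KL}(\mathrm{Ber}(\mu)\,\|\,\mathrm{Ber}(\frac12))\le4(\mu-\frac12)^2$.*
3. *The total variation distance between $P$ and $Q$ is at most $\sqrt{\mathrm{KL}(P\|Q)/2}$.*
4. *Partial sums $M_s$ of independent centered $1$-sub-Gaussian variables satisfy $\Pr(\max_{s\le m}|M_s|\ge y)\le2e^{-y^2/(2m)}$.*

**Lemma A.2.** *For each $i\in[K]$, let $M_{i,s}$ be the partial sums of independent centered $1$-sub-Gaussian variables. Let $L=\ln(2K)$ and*

$$W=\max_{i\in[K],\ 1\le s\le n}\frac{|M_{i,s}|}{\sqrt L\,(ns)^{1/4}}.$$

*Then $\mathbb EW^4$ is at most an absolute constant.*

*Proof.* Apply Fact A.1(4) on each range $n2^{-j-1}<s\le n2^{-j}$. This gives

$$\Pr(W>w)\le2K\sum_{j\ge0}\exp\big(-w^2L\,2^{j/2}/3\big).$$

We have $L\ge1$ and $2^{j/2}\ge1+j/3$. So for $w^2\ge6$,

$$w^2L\,2^{j/2}/3\ge L+w^2/6+j/3.$$

Therefore $\Pr(W>w)\le4e^{-w^2/6}$ for such $w$. Integrating this tail proves the lemma. ∎
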